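# The exact range of smoothness of the metric projection onto sets with smooth boundary in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a closed subset of a real Hilbert space whose boundary is a $\mathcal C^{p+1}$-submanifold at $x_0$, with $p\ge1$, and let $\nu$ be a unit proximal normal at $x_0$. With no prox-regularity assumption, we show that the metric projection is $\mathcal C^p$ near the open normal segment of length $\min\{m,1/\kappa\}$, and that this length is maximal. Here $m$ is the distance along the ray to the closure of the set of points with at least two nearest points, and $\kappa$ is the positive part of the top of the essential spectrum of the shape operator. The second term cannot be omitted even if every point has exactly one nearest point: in every infinite-dimensional Hilbert space we construct a nonconvex Chebyshev set with $\mathcal C^\infty$ boundary.

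*Keywords:* Metric projection; Distance function; Prox-regular set; Cut point; Essential spectrum; Chebyshev set

## 1. Introduction

In 2018, Correa, Salas and Thibault [5] proved a nonconvex version of a theorem of Holmes [10]. They consider a closed subset $S$ of a Hilbert space, a point $x_0\in\operatorname{bd}S$ and an integer $p\ge1$ such that

(i) $S$ is a closed body near $x_0$, and its boundary is a $\mathcal C^{p+1}$-submanifold there;

(ii) $S$ is $r$-prox-regular at $x_0$.

Their conclusion is that the metric projection $P_S$ is $\mathcal C^p$ near the segment $\{x_0+t\nu:0<t<r\}$, where $\nu$ is the exterior unit normal. Later work established converses [18,19] and characterized the sets whose squared distance function is smooth near one of their points [17].

Hypothesis (ii) already contains the existence, uniqueness and Lipschitz dependence of nearest points around the segment. In finite dimensions only uniqueness is needed. Dudek and Holly [6] showed that the projection onto a $\mathcal C^{p+1}$-submanifold of $\mathbb R^n$ is $\mathcal C^p$ on every open set where it is single-valued; see also [14,15]. These proofs rely on local compactness. In infinite dimensions, Bardamov and Skvortsov [3] have recently constructed nonconvex Chebyshev sets, so uniqueness does not imply continuity for general closed sets. They assert no smoothness of the boundary, which leaves undecided what happens under (i).

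We determine exactly how far smoothness extends along a normal ray. Assume only that $\operatorname{bd}S$ is a $\mathcal C^{p+1}$-submanifold at $x_0$, of any codimension. Then $r$ can be replaced by
$$\varrho=\min\{m,\,1/\kappa\},$$
and by no larger number. The quantity $m$ is the first time at which the ray meets the closure of the set of points with at least two nearest points. The quantity $\kappa$ depends only on the essential spectrum of the shape operator at the single point $x_0$, and it vanishes in finite dimensions. Existence and continuity of nearest points are part of the conclusion. The radius also depends on the normal direction, a refinement proposed in [5, Section 6].

The argument has four steps:

1. The projection problem is rewritten as the unconstrained minimization of a function that is smooth near one fixed point of the ray.
2. For an arbitrary closed set, this carries smoothness of $P_S$ from that point to the whole ray before the cut point.
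3. If the Hessian associated with the cut point is Fredholm, minimizing sequences near $x_0$ are relatively compact. This forces points with two nearest points to accumulate at the cut point.
4. A Chebyshev set with $\mathcal C^\infty$ boundary and discontinuous projection shows that the Fredholm condition cannot be dropped. In particular, the Dudek–Holly theorem fails in every infinite-dimensional Hilbert space.

Section 2 gives the definitions and states the two main results, Theorems 2.2 and 2.3. Section 3 collects variational facts about normal rays. Section 4 proves a theorem for arbitrary closed sets and deduces Theorem 2.2 and its corollaries. Section 5 proves Theorem 2.3. Section 6 compares the results with earlier work.

## 2. Basic concepts and formulation of the problem

Throughout, $X$ is a real Hilbert space, $p\ge1$ is an integer, and $S$ is a nonempty closed proper subset of $X$. Open and closed balls are written $B(x,\delta)$ and $B[x,\delta]$. We write $I$ for an identity operator and $\Pi_T$ for the orthogonal projection onto a closed subspace $T$. We use the conventions $1/0=+\infty$, $1/(+\infty)=0$ and $\inf\emptyset=+\infty$.

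The distance from $u$ to $S$ is $d_S(u)$, and $\operatorname{Proj}_S(u)$ is the set of nearest points of $u$ in $S$. If this set is a singleton, its element is $P_S(u)$. When we say that $P_S$ is continuous, or $\mathcal C^p$, *near* $u$, we mean that it is defined and has this property on a neighborhood of $u$. The set $S$ is *Chebyshev* if $P_S$ is defined on all of $X$. The *medial axis* is
$$\operatorname{Med}(S):=\{u\in X:\operatorname{Proj}_S(u)\text{ has at least two elements}\}.$$
Points with no nearest point do not belong to it.

For $x\in S$, let $N_1(x)$ be the set of *unit proximal normals*, that is, of unit vectors $\nu$ with $x\in\operatorname{Proj}_S(x+t\nu)$ for some $t>0$. For $\nu\in N_1(x)$ and $r\in\,]0,+\infty]$, put
$$\begin{aligned}
\operatorname{Ray}_r(x,\nu)&:=\{x+t\nu:0<t<r\},\\
\tau(x,\nu)&:=\sup\{t>0:x\in\operatorname{Proj}_S(x+t\nu)\},\\
m(x,\nu)&:=\inf\{t>0:x+t\nu\in\overline{\operatorname{Med}(S)}\}.
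\end{aligned}$$
For real $t\ge0$, we have $x\in\operatorname{Proj}_S(x+t\nu)$ exactly when $t\le\tau(x,\nu)$. If $\tau(x,\nu)$ is finite, $x+\tau(x,\nu)\nu$ is the *cut point* of the ray.

In this notation, $S$ is *$(r,\alpha)$-prox-regular at $x_0$* if $\tau(x,\nu)\ge r$ for all $x\in S\cap B(x_0,\alpha)$ and $\nu\in N_1(x)$. It is *$r$-prox-regular at $x_0$* if this holds for some $\alpha>0$, and *$r$-prox-regular* if it is so at each of its points. It is a *closed body near $x_0$* if $x_0$ has an open connected neighborhood $U$ such that $U\cap\operatorname{int}S$ is connected and dense in $U\cap S$. The result to be improved is the following.

**Theorem 2.1** ([5, Theorem 2.4]). *Let $S$ be a closed body near $x_0\in\operatorname{bd}S$ and $(r,\alpha)$-prox-regular at $x_0$, and let $B(x_0,\alpha)\cap\operatorname{bd}S$ be a $\mathcal C^{p+1}$-submanifold. For every $x$ in this submanifold and $\nu\in N_1(x)$, the map $P_S$ is $\mathcal C^p$ and $d_S$ is $\mathcal C^{p+1}$ on a neighborhood of $\operatorname{Ray}_r(x,\nu)$.*

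Suppose that $\operatorname{bd}S$ is a $\mathcal C^{p+1}$-submanifold at $x_0$, with tangent space $T$. Equivalently, $\operatorname{bd}S$ coincides near $x_0$ with a graph
$$\{x_0+z+f(z)\},\qquad f(0)=0,\quad Df(0)=0,\tag{1}$$
where $f$ is a $\mathcal C^{p+1}$ map from a neighborhood of $0$ in $T$ into $T^\perp$. This covers both smooth bodies and closed submanifolds of positive codimension.

Every $\nu\in N_1(x_0)$ is orthogonal to $T$, by the first-order condition for a nearest point. The *shape operator* $A_\nu$ is the bounded self-adjoint operator on $T$ given by
$$\langle A_\nu z,z'\rangle=\langle\nu,D^2f(0)(z,z')\rangle .$$
We define the *essential curvature* by
$$\kappa(x_0,\nu):=\sup\big(\{0\}\cup\{\lambda\in\mathbb R:\lambda I-A_\nu\text{ is not Fredholm}\}\big).$$
It is zero whenever $A_\nu$ is compact, and in particular when $\dim T<\infty$.

Besides the inverse and implicit function theorems, we use two classical facts.

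- *Density of points with a nearest point* [20,7]. If $C\subset X$ is nonempty and closed, then $\{u:\operatorname{Proj}_C(u)\neq\emptyset\}$ is dense in $X$.
- *Ekeland's principle* [8]. Let $\varphi$ be bounded and continuous on a closed set $C\subset X$, and let $u\in C$ and $c>0$. There is $v\in C$ with $\varphi(v)\ge\varphi(u)+c\|v-u\|$ and $\varphi(v')\le\varphi(v)+c\|v'-v\|$ for all $v'\in C$.

Our main results are the next two theorems.

**Theorem 2.2.** *Let $S\subset X$ be closed, let $\operatorname{bd}S$ be a $\mathcal C^{p+1}$-submanifold at $x_0$, and let $\nu\in N_1(x_0)$. Put*
$$\varrho:=\min\{m(x_0,\nu),\,1/\kappa(x_0,\nu)\}.$$
*Then $\varrho=\tau(x_0,\nu)>0$, and the following hold.*

*(a) $P_S$ is $\mathcal C^p$ and $d_S$ is $\mathcal C^{p+1}$ on a neighborhood of $\operatorname{Ray}_\varrho(x_0,\nu)$. For $0<t<\varrho$,*
$$P_S(x_0+t\nu)=x_0,\qquad DP_S(x_0+t\nu)=(I-tA_\nu)^{-1}\Pi_T .$$

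*(b) If $\varrho<+\infty$, there is no neighborhood of $x_0+\varrho\nu$ on which $P_S$ is defined and continuous.*

**Theorem 2.3.** *Let $X$ be separable and infinite-dimensional, and let $0<\varepsilon<1/2$. There is an open convex set $K$ with $\mathcal C^\infty$ boundary and $B(0,1)\subset K\subset B(0,1+\varepsilon)$ such that $S:=X\setminus K$ is a $(1-\varepsilon)$-prox-regular Chebyshev set. Each $x\in\operatorname{bd}S$ has exactly one unit proximal normal $\nu$, and*
$$m(x,\nu)=+\infty,\qquad 1-\varepsilon\le\tau(x,\nu)=1/\kappa(x,\nu)\le1+\varepsilon .$$
*In particular, $P_S$ is defined everywhere but is not continuous on $X$.*

## 3. Variational properties of normal rays

For $y,z\in X$, the function $v\mapsto\|v-z\|^2-\|v-y\|^2$ is affine. Hence, for $v=y+\theta(u-y)$,
$$\|v-z\|^2-\|v-y\|^2=\theta\big(\|u-z\|^2-\|u-y\|^2\big)+(1-\theta)\|z-y\|^2.\tag{2}$$
The first lemma is an immediate consequence.

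**Lemma 3.1.** *Let $y\in\operatorname{Proj}_S(u)$, $0\le\theta<1$ and $v=y+\theta(u-y)$. Then $P_S(v)=y$ and*
$$\|v-z\|^2\ge d_S^2(v)+(1-\theta)\|z-y\|^2\qquad\text{for all }z\in S.$$
*In particular, if $v_n\to v$, $y_n\in S$ and $\|v_n-y_n\|-d_S(v_n)\to0$, then $y_n\to y$.*

The next lemma is classical, and part (b) goes back to Vlasov; see [21]. We include the short proof.

**Lemma 3.2.** *Let $P_S$ be defined and continuous on an open set $U\subset X\setminus S$.*

*(a) The function $d_S^2$ is $\mathcal C^1$ on $U$, with $\nabla d_S^2(u)=2(u-P_S(u))$. Thus $d_S$ is $\mathcal C^{p+1}$ on $U$ if $P_S$ is $\mathcal C^p$ there.*

*(b) $U$ contains no cut point.*

**Proof.** For $u,u'\in U$, the inequality $d_S(u')\le\|u'-P_S(u)\|$ gives
$$d_S^2(u')-d_S^2(u)\le2\langle u-P_S(u),u'-u\rangle+\|u'-u\|^2 .$$
Exchanging $u$ and $u'$ and using the continuity of $P_S$ proves (a). In particular, $\|\nabla d_S\|=1$ on $U$.

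For (b), let $B[u,\delta]\subset U$ and write $u=x+t\nu$, with $x=P_S(u)$ and $t=d_S(u)$. For $0<c<1$, apply Ekeland's principle to $d_S$ on $B[u,\delta]$, starting from $u$. The resulting point $v_c$ cannot be interior to the ball, because $\|\nabla d_S(v_c)\|>c$. So $\|v_c-u\|=\delta$, and
$$(t+c\delta)^2\le d_S^2(v_c)\le\|v_c-x\|^2=t^2+\delta^2+2t\langle v_c-u,\nu\rangle .$$
As $c\uparrow1$, we obtain $\langle v_c-u,\nu\rangle\to\delta$, and therefore $v_c\to u+\delta\nu$. It follows that $d_S(u+\delta\nu)=t+\delta$, so $\tau(x,\nu)>t$. □

The following lemma adapts an argument used for connectedness of Chebyshev sets in uniformly convex spaces (cf. [21]).

**Lemma 3.3.** *Let $C_1,C_2$ be nonempty closed sets at positive distance $\delta$ from each other. Suppose that $d_{C_1}(u)=d_{C_2}(u)$ and $\operatorname{Proj}_{C_1}(u)\ne\emptyset$. Then every neighborhood $U$ of $u$ contains a point $v$ with $d_{C_1}(v)=d_{C_2}(v)$ and $\operatorname{Proj}_{C_2}(v)\neq\emptyset$.*

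**Proof.** Let $y\in\operatorname{Proj}_{C_1}(u)$. By (2) with $z\in C_2$, the segment $[y,u[$ lies in the open set $\{d_{C_1}<d_{C_2}\}$. By density, this open set contains points $v_n\to u$ having nearest points $b_n\in\operatorname{Proj}_{C_2}(v_n)$.

The sequence $(v_n-b_n)$ is bounded. We can therefore fix $\theta\in\,]0,1[$ so close to $1$ that, for large $n$, the segment from $v_n$ to $v_n':=b_n+\theta(v_n-b_n)$ lies in $U$. Every point of this segment has $b_n$ as a nearest point in $C_2$. Applying (2) with $y=b_n$ and $z\in C_1$ gives
$$d_{C_1}^2(v_n')-d_{C_2}^2(v_n')\ge\theta\big(d_{C_1}^2(v_n)-d_{C_2}^2(v_n)\big)+(1-\theta)\delta^2 .$$
The right side is positive for large $n$. Hence $d_{C_1}-d_{C_2}$ vanishes somewhere on $[v_n,v_n']$. □

For $0<\theta<1$ and $u\in X$, define
$$J_u(v):=\frac{1-\theta}{2}\,d_S^2(v)+\frac\theta2\,\|v-u\|^2 .\tag{3}$$
The next statement is the semigroup property of quadratic infimal convolutions (see, e.g., [13]).

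**Lemma 3.4.** *One has $\inf_XJ_u=\frac12\theta(1-\theta)d_S^2(u)$, and*
$$J_u\big(y+\theta(u-y)\big)\le\tfrac12\theta(1-\theta)\|u-y\|^2\qquad\text{for all }y\in S.$$

**Proof.** Both assertions follow from the identity
$$(1-\theta)\|v-y\|^2+\theta\|v-u\|^2=\theta(1-\theta)\|u-y\|^2+\|v-y-\theta(u-y)\|^2,$$
since $2J_u(v)$ is the infimum of its left side over $y\in S$. □

We finish with the known local result near the boundary. Compare [5, Theorem 5.1] and, for the derivative, [1] and [14, Theorem C].

**Proposition 3.5.** *Under the assumptions of Theorem 2.2, for all small $t>0$ the map $P_S$ is $\mathcal C^p$ near $x_0+t\nu$, and $DP_S(x_0+t\nu)=(I-tA_\nu)^{-1}\Pi_T$.*

**Proof.** Assume that $x_0=0$ and put $M=\operatorname{bd}S$. If $v\notin S$, every segment from $v$ to a point of $S$ meets $M$. Hence
$$\operatorname{Proj}_S(v)=\operatorname{Proj}_M(v)\qquad\text{for }v\notin S.\tag{4}$$
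Since $t\nu\notin S$ for small $t>0$, it suffices to study $P_M$.

With $f$ as in (1), let $j_v(z)=\frac12\|v-z-f(z)\|^2$. Then $D^2j_0(0)=I$. Choose $\delta>0$ such that $D^2j_v(z)\ge\frac12I$ for $\|v\|,\|z\|\le\delta$, and such that the graph of $f$ over $T\cap B[0,\delta]$ lies in $M$ and contains $M\cap B[0,\delta]$.

Let $\|v\|<\delta/2$. The strongly convex function $j_v$ has a unique minimizer $z(v)$ on $T\cap B[0,\delta]$. Any $y\in M$ with $\|v-y\|\le\|v\|$ satisfies $\|y\|<\delta$. Therefore $P_M(v)=z(v)+f(z(v))$ and $\|z(v)\|<\delta$. It follows that $z(v)$ is the only solution in $T\cap B[0,\delta]$ of
$$\nabla j_v(z)=z-\Pi_Tv-Df(z)^*\big(\Pi_{T^\perp}v-f(z)\big)=0 .$$
By the implicit function theorem, $z(\cdot)$ is $\mathcal C^p$.

For $v=t\nu$ the solution is $z=0$. There the partial derivatives of the left side with respect to $z$ and $v$ are $I-tA_\nu$ and $-\Pi_T$. Since $Df(0)=0$, the formula follows. □

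## 4. Smoothness of the metric projection up to the cut point

The next theorem makes no assumption on the boundary of $S$.

**Theorem 4.1.** *Let $S\subset X$ be closed, $x_0\in S$ and $\nu\in N_1(x_0)$. Write $u_t=x_0+t\nu$ and $\tau=\tau(x_0,\nu)$. Assume that $P_S$ is $\mathcal C^p$ near $w:=u_{t_0}$ for some $t_0\in\,]0,\tau[$, and put*
$$H_t:=I-(1-t_0/t)\,DP_S(w)\qquad(t>0).$$

*(a) For every $t\in\,]0,\tau[$, the operator $H_t$ is invertible, $P_S$ is $\mathcal C^p$ and $d_S$ is $\mathcal C^{p+1}$ near $u_t$, and*
$$DP_S(u_t)=(t_0/t)\,DP_S(w)H_t^{-1}.$$

*(b) If $\tau<+\infty$ and $H_\tau$ is Fredholm, then $u_\tau\in\overline{\operatorname{Med}(S)}$.*

**Proof.** Write $P=P_S$. The operator $DP(w)$ is self-adjoint by Lemma 3.2(a). Adding the inequalities $\|v-P(v)\|^2\le\|v-P(v')\|^2$ and $\|v'-P(v')\|^2\le\|v'-P(v)\|^2$ shows that $P$ is monotone. Hence $DP(w)\ge0$.

Given $t>0$, put $\theta=t_0/t$ and define, for $v$ near $w$,
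$$E(v):=P(v)+\theta^{-1}(v-P(v)).$$
This map is $\mathcal C^p$, with $E(w)=u_t$ and $DE(w)=\theta^{-1}H_t$.

If $t>t_0$, the function (3) satisfies, for $v$ near $w$,
$$\nabla J_u(v)=\theta(E(v)-u),\qquad D^2J_u(v)=I-(1-\theta)DP(v).\tag{5}$$
The Hessian does not depend on $u$. If also $t\le\tau$, Lemma 3.4 with $y=x_0$ shows that $w$ minimizes $J_{u_t}$. Thus
$$H_t\ge0\qquad\text{for all real }t\in\,]t_0,\tau].\tag{6}$$

*(a)* We show that $H_t$ is invertible and that $P=P\circ E^{-1}$ near $u_t$, where $E^{-1}$ is the local inverse. The chain rule and Lemma 3.2(a) then give all the assertions.

If $t\le t_0$, then $H_t\ge I$, so $E$ is a local $\mathcal C^p$-diffeomorphism at $w$. Since $E(v)\in\,]P(v),v]$, Lemma 3.1 gives $P(E(v))=P(v)$, as required.

Now let $t_0<t<\tau$, and choose $t'\in\,]t,\tau[$. Applying (6) at $t'$ gives
$$H_t\ge\Big(1-\frac{1-t_0/t}{1-t_0/t'}\Big)I,$$
and the constant is positive. Choose an open ball $W$ centered at $w$ on which $P$ is $\mathcal C^p$, the Hessian in (5) is positive definite, and $E$ is a $\mathcal C^p$-diffeomorphism onto an open set.

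Apply the last assertion of Lemma 3.1 to the point $u_t$ of the segment $[x_0,u_{t'}[$. It yields an open neighborhood $U\subset E(W)$ of $u_t$ and $\eta>0$ such that
$$u\in U,\quad y\in S,\quad\|u-y\|\le d_S(u)+\eta\quad\Longrightarrow\quad y+\theta(u-y)\in W.\tag{7}$$

Fix $u\in U$. By (7) and Lemma 3.4, $\inf_WJ_u=\inf_XJ_u$. The point $v=E^{-1}(u)\in W$ is critical for $J_u$, which is strictly convex on $W$. So $v$ is the only minimizer in $W$, and it is a global minimizer. Since $v=P(v)+\theta(u-P(v))$, we get
$$\tfrac12\theta(1-\theta)d_S^2(u)=J_u(v)=\tfrac12\theta(1-\theta)\|u-P(v)\|^2 .$$
Thus $P(v)\in\operatorname{Proj}_S(u)$.

Conversely, if $y\in\operatorname{Proj}_S(u)$, then $y+\theta(u-y)$ minimizes $J_u$ and lies in $W$. It therefore equals $v$, which forces $y=P(v)$. Hence $P(u)=P(E^{-1}(u))$.

*(b)* Take $t=\tau$, and suppose that $u_\tau\notin\overline{\operatorname{Med}(S)}$. Let $\Pi$ be the orthogonal projection onto $\ker H_\tau$. Since $H_\tau$ is Fredholm and nonnegative, $\Pi$ has finite rank and $H_\tau+\Pi\ge2cI$ for some $c>0$. Choose $\delta>0$ such that:

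- $P$ is $\mathcal C^p$ on a neighborhood of $W:=B[w,\delta]$;
- $D^2J_u+\Pi\ge cI$ on $W$;
- $B[u_\tau,\delta]$ meets neither $S$ nor $\operatorname{Med}(S)$.

*Claim.* If $u\in B[u_\tau,\delta]$, $y_n\in S\cap B[x_0,\delta]$ and $\|u-y_n\|\to d_S(u)$, then $P(u)$ exists and $y_n\to P(u)$.

Indeed, the points $v_n=y_n+\theta(u-y_n)$ belong to $W$, and $J_u(v_n)\to\inf_XJ_u$ by Lemma 3.4. The function $J_u+\frac12\|\Pi\cdot\|^2$ is $c$-strongly convex on $W$. Its midpoint inequality gives
$$\frac c8\|v_n-v_k\|^2\le\frac18\|\Pi(v_n-v_k)\|^2+\frac{J_u(v_n)+J_u(v_k)}2-\inf_XJ_u .$$
So $(v_n)$ is Cauchy along any subsequence on which $(\Pi v_n)$ converges. As $\Pi$ has finite rank, every subsequence of $(y_n)$ has a convergent subsequence. Each limit belongs to $\operatorname{Proj}_S(u)$, which has at most one element. This proves the claim.

Now cover $S$ by the closed sets
$$C_0=\{y\in S:\delta/2\le\|y-x_0\|\le\delta\},\qquad C_1=S\cap B[x_0,\delta/2],\qquad C_2=S\setminus B(x_0,\delta).$$
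Since $P(u_\tau)=x_0$, the claim gives $d_{C_0}(u_\tau)>d_S(u_\tau)$. Hence $d_S=\min\{d_{C_1},d_{C_2}\}$ on a neighborhood $U\subset B[u_\tau,\delta]$ of $u_\tau$.

Suppose that $d_{C_2}(u_\tau)=d_S(u_\tau)$. Lemma 3.3 provides $v\in U$ with $d_{C_1}(v)=d_{C_2}(v)=d_S(v)$ and with a nearest point in $C_2$. By the claim, $v$ also has a nearest point in $C_1$. Then $v\in\operatorname{Med}(S)$, which is impossible.

Therefore $d_{C_2}(u_\tau)>d_S(u_\tau)$, and $d_S=d_{C_1}$ near $u_\tau$. By the claim, $P$ is defined near $u_\tau$ and takes its values in $C_1$ there. If $z_n\to u$ in this neighborhood, the claim with $y_n=P(z_n)$ gives $P(z_n)\to P(u)$. So $P$ is continuous near the cut point $u_\tau$, contrary to Lemma 3.2(b). □

**Proof of Theorem 2.2.** Write $\tau$, $m$ and $\kappa$ for the values at $(x_0,\nu)$. By Proposition 3.5, Theorem 4.1 applies with a small $t_0\in\,]0,\tau[$, and $DP_S(w)=(I-t_0A_\nu)^{-1}\Pi_T$. Consequently, $H_t$ is the identity on $T^\perp$, leaves $T$ invariant, and satisfies
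$$H_t|_T=\frac{t_0}{t}\,(I-t_0A_\nu)^{-1}(I-tA_\nu).\tag{8}$$
Theorem 4.1(a) and (8) give assertion (a) with $\tau$ in place of $\varrho$. Lemma 3.2(b) gives assertion (b) with the same replacement. It remains to show that $\tau=\varrho$.

For $0<t<\tau$, the projection is defined near $x_0+t\nu$, so $\tau\le m$. By (8), $\lambda I-A_\nu$ is invertible for every $\lambda>1/\tau$, so $\tau\le1/\kappa$.

Suppose that $\tau<\varrho$. Then $\tau$ is finite and $1/\tau>\kappa$. Hence $I-\tau A_\nu$ is Fredholm, and so is $H_\tau$ by (8). Theorem 4.1(b) gives $m\le\tau$, a contradiction. □

Under the hypotheses of Theorem 2.1, every ray concerned has $\tau\ge r$, so that theorem is a special case of Theorem 2.2. When the whole boundary is smooth, we obtain the maximal domain of smoothness outside $S$.

**Corollary 4.2.** *Let $\operatorname{bd}S$ be a $\mathcal C^{p+1}$-submanifold at each of its points. Put*
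$$\mathcal O:=\bigcup_{x\in\operatorname{bd}S,\ \nu\in N_1(x)}\operatorname{Ray}_{\min\{m(x,\nu),\,1/\kappa(x,\nu)\}}(x,\nu).$$
*Then $\mathcal O$ is the largest open subset of $X\setminus S$ on which $P_S$ is defined and continuous, and $P_S$ is $\mathcal C^p$ on $\mathcal O$.*

**Proof.** By Theorem 2.2, $P_S$ is $\mathcal C^p$ near each point of $\mathcal O$. Conversely, if $P_S$ is continuous near $u\notin S$, Lemma 3.2(b) shows that $u=x+t\nu$ with $x=P_S(u)$ and $0<t<\tau(x,\nu)$. Hence $u\in\mathcal O$. □

**Corollary 4.3.** *Let $\operatorname{bd}S$ be a $\mathcal C^{p+1}$-submanifold at each of its points, and let $r\in\,]0,+\infty]$. Assume that $\kappa(x,\nu)\le1/r$ for all $x\in\operatorname{bd}S$ and $\nu\in N_1(x)$. Then $P_S$ is defined and $\mathcal C^p$ on*
$$U:=\{0<d_S<r\}\setminus\overline{\operatorname{Med}(S)} .$$
*If, in addition, every point of $\{d_S<r\}$ has at most one nearest point, then $S$ is $r$-prox-regular, and it is convex when $r=+\infty$.*

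**Proof.** By Theorem 2.2, a cut point either belongs to $\overline{\operatorname{Med}(S)}$ or lies at distance at least $r$ from $S$. So $U$ contains no cut point. It thus suffices to show that each $u\in U$ has a nearest point, for then $u\in\mathcal O$.

Let $B(u,2\delta)\subset U$. Choose $v_n\to u$ in $B(u,\delta)$ with nearest points $y_n\in\operatorname{Proj}_S(v_n)$. The ray from $y_n$ through $v_n$ has no cut point in $U$, so its value of $\tau$ is at least $d_S(v_n)+\delta$. Lemma 3.1 gives
$$\frac{\delta}{d_S(v_n)+\delta}\,\|y_k-y_n\|^2\le\|v_n-y_k\|^2-d_S^2(v_n)\longrightarrow0\qquad(n,k\to\infty).$$
Thus $(y_n)$ converges, and its limit belongs to $\operatorname{Proj}_S(u)$.

Under the additional hypothesis, every ray has $m\ge r$, and hence $\tau\ge r$. If $r=+\infty$, each $u\notin S$ has a nearest point $x$, and the ray from $x$ through $u$ has no cut point. This gives $\langle u-x,z-x\rangle\le0$ for all $z\in S$. So $S$ is an intersection of half-spaces. □

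## 5. Discontinuity of the metric projection onto a smooth Chebyshev set

We take $X=L^2(0,+\infty)$ and $\Omega=B(0,2)$. For $s>0$, let $Q_s$ be multiplication by the indicator function of $]0,s[$, and let $e(s)$ be the indicator function of $]s,s+1[$. Then $e(s)$ is a unit vector in $\ker Q_s$. The maps $s\mapsto e(s)$ and $(s,y)\mapsto Q_sy$ are norm continuous. For $z\in\Omega$, put
$$L(z,s):=\{y\in\Omega:Q_sy=Q_sz\}.$$

Let $\mathcal G$ be the class of convex $\mathcal C^\infty$ functions $g:\Omega\to\mathbb R$ such that
$$\|g\|_n:=\max_{0\le i\le n}\ \sup_\Omega\|D^ig\|<+\infty\qquad\text{for all }n.$$
For $g\in\mathcal G$, the *face* of $g$ through $z$ is
$$\operatorname{Face}_g(z):=\{y\in\Omega:g(y)-g(z)-\langle\nabla g(z),y-z\rangle=0\}.$$
By convexity it equals $\{y\in\Omega:\nabla g(y)=\nabla g(z)\}$. So the faces are convex and partition $\Omega$.

If $g_j\in\mathcal G$ and $\sum_j\|g_j\|_j<+\infty$, then $g=\sum_jg_j$ belongs to $\mathcal G$. The expression defining a face is nonnegative and additive in $g$, so
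$$\operatorname{Face}_g(z)=\bigcap_j\operatorname{Face}_{g_j}(z).\tag{9}$$

We first construct a function with a prescribed zero set and with large, explicitly known faces outside it. The auxiliary function $\gamma$ below is a gauge of the type used to construct smooth norms on $c_0$; see [4].

**Lemma 5.1.** *Let $F\subset\Omega$ be nonempty, convex and closed in $X$. There are a nonnegative $g\in\mathcal G$ with zero set $F$ and a continuous function $\lambda:\Omega\setminus F\to\,]0,+\infty[$ such that*
$$\operatorname{Face}_g(z)=\begin{cases}F,&z\in F,\\ L(z,\lambda(z)),&z\in\Omega\setminus F.\end{cases}$$
*In the second case, both $g$ and $\lambda$ are constant on the face.*

**Proof.** Fix a $\mathcal C^\infty$ function $\beta:\mathbb R\to[0,+\infty[$ that vanishes on $]-\infty,0]$ and has $\beta''>0$ on $]0,+\infty[$.

*Step 1: a convex function that locally depends on finitely many functionals off $F$.* Choose a dense sequence $(v_n)_{n\ge1}$ in $X$ with $v_n=Q_{s_n}v_n$ for some $s_n>0$. Put
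$$a_n(y):=c_n\Big(\langle v_n,y\rangle-\sup_{x\in F}\langle v_n,x\rangle\Big),$$
where $c_n>0$ is so small that $|a_n|\le2^{-n}$ on $\Omega$. The support function of the bounded set $F$ is continuous, so $F=\{y:a_n(y)\le0\text{ for all }n\}$.

For $y\in\Omega$ and $t>0$, define
$$\Phi(y,t):=\sum_{n\ge1}\beta\Big(\frac{a_n(y)}t-1\Big),\qquad\gamma(y):=\inf\{t>0:\Phi(y,t)\le1\}.$$
The terms with $2^{-n}\le t$ vanish, so $0\le\gamma\le1/2$. The function $t\Phi(y,t)$ is jointly convex, being a sum of perspectives of convex functions. Thus $\{(y,t):t\Phi(y,t)\le t\}$ is convex, and so is $\gamma$. Being bounded and convex, $\gamma$ is continuous on $\Omega$.

Clearly $\gamma=0$ on $F$. If $y\notin F$, then $\Phi(y,\cdot)$ is smooth, tends to $+\infty$ at $0$, vanishes at $1/2$, and has negative derivative wherever it is positive. Hence $\gamma(y)>0$ is the only solution $t$ of $\Phi(y,t)=1$.

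For each $b>0$, the function $\gamma$ is $\mathcal C^\infty$ on $\{\gamma>b\}$, and each of its derivatives is bounded there. To see this, take $N$ with $2^{-N}\le b$. On the open set $\{\xi\in\mathbb R^N:\max_n\xi_n>0\}$, the solution $t=\gamma_N(\xi)$ of $\sum_{n\le N}\beta(\xi_n/t-1)=1$ is $\mathcal C^\infty$ by the implicit function theorem. On $\{\gamma>b\}$ we have $\gamma=\gamma_N\circ(a_1,\dots,a_N)$, and the affine map $(a_1,\dots,a_N)$ takes its values in the compact set $\{\xi\in[-1,1]^N:\max_n\xi_n\ge b\}$. The assertion follows.

Choose a continuous nonincreasing function $\Lambda:\,]0,1]\to\,]0,+\infty[$ with $\Lambda(t)\ge s_n$ whenever $t<2^{-n}$. Put $\lambda=\Lambda\circ\gamma$ on $\Omega\setminus F$.

Let $z\notin F$, $t=\gamma(z)$ and $y\in L(z,\lambda(z))$. Then $a_n(y)=a_n(z)$ whenever $t<2^{-n}$, so $\Phi(y,t)=\Phi(z,t)=1$. Therefore
$$\gamma\text{ and }\lambda\text{ are constant on }L(z,\lambda(z)).\tag{10}$$

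*Step 2: strict convexity across these sets.* Let $0<b<c<1$ be rational. Put $Q=Q_{\Lambda(c)}$, and take a $\mathcal C^\infty$ function $\chi:\mathbb R\to\mathbb R$ that is nonzero exactly on $]b,c[$. For $\eta>0$, define on $\mathbb R\times\Omega$
$$\Theta(t,y):=\beta(t-b/2)+\eta\,\chi(t)^2\|Qy\|^2 .$$
The second derivative of $\chi(t)^2\|Qy\|^2$ in the direction $(r,v)$ is
$$(\chi^2)''r^2\|Qy\|^2+8\chi\chi'r\langle Qy,Qv\rangle+2\chi^2\|Qv\|^2 .$$
It vanishes for $t\notin[b,c]$. Its middle term is at least $-\chi^2\|Qv\|^2-16(\chi')^2r^2\|Qy\|^2$. So the whole expression is at least $\chi^2\|Qv\|^2-Cr^2$, with $C$ depending only on $\chi$.

On $[b,c]$, both $\beta'(t-b/2)$ and $\beta''(t-b/2)$ have positive lower bounds. We can therefore fix $\eta$ so small that, on all of $\mathbb R\times\Omega$,
$$\partial_t\Theta\ge0,\qquad D^2\Theta(t,y)\big((r,v),(r,v)\big)\ge\eta\,\chi(t)^2\|Qv\|^2 .$$
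It follows that $g_{b,c}(y):=\Theta(\gamma(y),y)$ is convex and nonnegative. It vanishes exactly on $\{\gamma\le b/2\}$. Step 1, applied on $\{\gamma>b/4\}$, then shows that $g_{b,c}\in\mathcal G$. Since $\partial_t\Theta\ge0$ and $D^2\gamma\ge0$, the chain rule gives
$$D^2g_{b,c}(z)(v,v)\ge\eta\,\chi(\gamma(z))^2\|Q_{\Lambda(c)}v\|^2\qquad(z\notin F).\tag{11}$$

*Step 3: summation.* Enumerate the rational pairs $(b,c)$. Multiply the $j$-th function $g_{b,c}$ by a positive constant making its norm $\|\cdot\|_j$ at most $2^{-j}$, and let $g$ be the sum. Then $g\in\mathcal G$ is nonnegative and has zero set $F$. In particular, $F$ is its face through each point of $F$.

Let $z\notin F$ and $t=\gamma(z)$. For each pair $(b,c)$, either $\chi(t)=0$, or $t<c$ and so $\Lambda(c)\le\lambda(z)$. In both cases, (10) shows that $g_{b,c}$ is constant on the convex set $L(z,\lambda(z))$. Hence $g$ is constant on this set, which therefore lies in $\operatorname{Face}_g(z)$.

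Conversely, let $y\in\operatorname{Face}_g(z)$. By (9), every $g_{b,c}$ is affine on $[z,y]$. By (11), $Q_{\Lambda(c)}(y-z)=0$ for every rational $c\in\,]t,1[$. Letting $c\downarrow t$ gives $y\in L(z,\lambda(z))$. □

**Proposition 5.2.** *Let $0<\varepsilon<1/2$. There is $h\in\mathcal G$ with $h\ge\frac12$ and $\|h-\frac12\|_2\le\varepsilon$ such that the function $q:=\frac12\|\cdot\|^2-h$ has the following property: every face of $h$ that meets $\{q<0\}$ contains exactly one zero of $q$.*

**Proof.** We construct nonempty closed convex sets $F_0\subset F_1\subset\cdots$ contained in $\Omega$. Once $F_k$ is chosen, let $g_k$ and $\lambda_k$ be given by Lemma 5.1, with $g_k$ scaled so that $\|g_k\|_{k+2}\le2^{-k-1}\varepsilon$. Put
$$h_k:=\tfrac12+\sum_{i<k}g_i,\qquad q_k:=\tfrac12\|\cdot\|^2-h_k .$$
Then $D^2q_k\ge\frac12I$. The set $\{q_k\le0\}$ is convex and contained in $B[0,\sqrt2]$, hence closed in $X$. We maintain the following property.

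**(I$_k$)** *$F_k\subset\{q_k\le0\}$, and every face of $h_k$ that meets $F_k$ contains exactly one point of $F_k\cap\{q_k=0\}$.*

Let $F_0$ consist of one unit vector. The only face of $h_0$ is $\Omega$, so (I$_0$) holds. Suppose that $F_0,\dots,F_k$ have been chosen and that (I$_k$) holds. By (9), the faces of $h_{k+1}$ are of two kinds.

- If $z\in F_k$, the face through $z$ is $\operatorname{Face}_{h_k}(z)\cap F_k$. Since $q_{k+1}=q_k$ on $F_k$, it contains exactly one zero of $q_{k+1}$.
- If $z\notin F_k$, the face through $z$ is $L(z,\mu(z))$, where $\mu:=\max_{i\le k}\lambda_i$ is continuous on $\Omega\setminus F_k$. This face is disjoint from $F_k$, and both $h_{k+1}$ and $\mu$ are constant on it.

To select zeros of $q_{k+1}$ in the faces of the second kind, put
$$Y:=\big\{y\in\Omega\setminus F_k:\ q_{k+1}(y)=0,\ \ y-Q_{\mu(y)}y=\|y-Q_{\mu(y)}y\|\,e(\mu(y))\big\}.$$
By continuity, $Y$ is relatively closed in $\Omega\setminus F_k$.

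Let $z\notin F_k$ satisfy $q_{k+1}(z)\le0$, and put $s=\mu(z)$. The points of $Y$ in the face through $z$ are those of the form $Q_sz+\rho e(s)$ with
$$\rho\ge0,\qquad\|Q_sz\|^2+\rho^2=2h_{k+1}(z).$$
Since $\|Q_sz\|^2\le\|z\|^2\le2h_{k+1}(z)<2$, there is exactly one such $\rho$, and the corresponding point lies in $\Omega$. Consequently, every face of $h_{k+1}$ that meets $\{q_{k+1}\le0\}$ contains exactly one point of
$$Z:=Y\cup\big(F_k\cap\{q_{k+1}=0\}\big).$$

Now define
$$C:=F_k\cup Y\cup\{q_{k+1}\le-2^{-k}\},\qquad F_{k+1}:=\overline{\operatorname{co}}\,C .$$
The set $C$ is closed in $X$, and $F_k\subset F_{k+1}\subset\{q_{k+1}\le0\}$. Also, $C\cap\{q_{k+1}=0\}=Z$.

Taking the closed convex hull adds no zero of $q_{k+1}$. Indeed, let $q_{k+1}(y)=0$ and $y\notin C$, so that $\delta:=d_C(y)>0$. Strong convexity gives
$$\langle\nabla q_{k+1}(y),x-y\rangle\le q_{k+1}(x)-\tfrac14\|x-y\|^2\le-\delta^2/4\qquad\text{for all }x\in C.$$
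The affine inequality between the two outer terms extends to all $x\in F_{k+1}$, so $y\notin F_{k+1}$. Thus $F_{k+1}\cap\{q_{k+1}=0\}=Z$, which proves (I$_{k+1}$).

Finally, let $h=\frac12+\sum_{i\ge0}g_i$. This function belongs to $\mathcal G$ and satisfies the required bounds. Suppose that $q(z)<0$. Then $q_{k+1}(z)\le-2^{-k}$ for large $k$, so $z\in F_k$ for some $k$. For this $k$, (9) gives
$$\operatorname{Face}_h(z)=\operatorname{Face}_{h_k}(z)\cap\bigcap_{i\ge k}F_i=\operatorname{Face}_{h_k}(z)\cap F_k .$$
On $F_k$ we have $q=q_k$. By (I$_k$), this face contains exactly one zero of $q$. □

**Proof of Theorem 2.3.** All separable infinite-dimensional real Hilbert spaces are isometric, so we may use the space above. Take $h$ and $q$ from Proposition 5.2, and let $K=\{y\in\Omega:q(y)<0\}$ and $S=X\setminus K$.

The function $q$ is strongly convex, and $\frac12\le h\le\frac12+\varepsilon$. Hence $K$ is open and convex, with $B(0,1)\subset K\subset B(0,1+\varepsilon)$. Moreover, $\overline K=\{q\le0\}$ and $\operatorname{bd}S=\{q=0\}$. On $\operatorname{bd}S$,
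$$\|\nabla q(y)\|=\|y-\nabla h(y)\|\ge1-\varepsilon ,\tag{12}$$
so $\operatorname{bd}S$ is a $\mathcal C^\infty$ hypersurface.

Fix $u\in K$ and put $\ell_u=h-\langle u,\cdot\rangle$. For $y\in\operatorname{bd}S$,
$$\tfrac12\|u-y\|^2=\tfrac12\|u\|^2+\ell_u(y).$$
By (4), $\operatorname{Proj}_S(u)$ is therefore the set of minimizers of $\ell_u$ on $\operatorname{bd}S$.

Let $\mathcal M$ be the set of minimizers of $\ell_u$ on $\overline K$. It is convex, and it is nonempty by weak compactness. There are two cases.

- If $\mathcal M$ contains a point $z\in K$, then $\nabla h(z)=u$ and $\mathcal M=\operatorname{Face}_h(z)\cap\overline K$. By Proposition 5.2, $\mathcal M$ contains exactly one point of $\operatorname{bd}S$.
- Otherwise $\mathcal M\subset\{q=0\}$, and the strict convexity of $q$ makes $\mathcal M$ a singleton.

In both cases, $\ell_u$ has exactly one minimizer on $\operatorname{bd}S$. Points of $S$ are their own unique nearest points, so $S$ is Chebyshev.

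Now let $x\in\operatorname{bd}S$ and $u=\nabla h(x)=x-\nabla q(x)$. Then $\|u\|\le\varepsilon$, so $u\in K$. Since $x$ minimizes $\ell_u$, we have $P_S(u)=x$. Thus $\nu=-\nabla q(x)/\|\nabla q(x)\|$ belongs to $N_1(x)$. It is the only element, because the opposite unit normal points into $S$.

By (12), $\tau(x,\nu)\ge1-\varepsilon$, so $S$ is $(1-\varepsilon)$-prox-regular. For $0<t<\tau(x,\nu)$, the ball $B(x+t\nu,t)$ lies in $K$, so $\tau(x,\nu)\le1+\varepsilon$.

Finally, $\operatorname{Med}(S)=\emptyset$ gives $m(x,\nu)=+\infty$. Theorem 2.2 then shows that $\tau(x,\nu)=1/\kappa(x,\nu)$, and that $P_S$ has a discontinuity in every neighborhood of the cut point. □

**Corollary 5.3.** *Every infinite-dimensional real Hilbert space contains a nonconvex Chebyshev set with $\mathcal C^\infty$ boundary and discontinuous metric projection.*

**Proof.** Write $X=X_0\oplus X_0^\perp$ with $X_0$ separable and infinite-dimensional, and take $S_0\subset X_0$ from Theorem 2.3. The set $S=S_0+X_0^\perp$ is nonconvex and has $\mathcal C^\infty$ boundary. Its projection is $P_S(u+v)=P_{S_0}(u)+v$ for $u\in X_0$ and $v\in X_0^\perp$. □

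## 6. Final comments

For a closed body, Theorem 2.2 turns the prox-regularity hypothesis of Theorem 2.1 into a conclusion. Let $0<r<t<\varrho$. The derivative $DP_S(x_0+t\nu)$ maps onto $T$, so every boundary point near $x_0$ is the projection of a point at distance greater than $r$. Such a boundary point has only one unit proximal normal [5, Section 3]. Hence $S$ is $r$-prox-regular at $x_0$, and $\min\{m,1/\kappa\}$ is the supremum of the admissible constants $r$.

For submanifolds, the dependence on $\nu$ can give a larger domain than any prox-regularity constant does. For the unit circle in $\mathbb R^2$, the example discussed in [5, Section 6], the radius $\varrho$ is $1$ inward and $+\infty$ outward.

In finite dimensions $\kappa=0$, and Theorem 2.2 reduces to known results [6,14,15]. For arbitrary closed subsets of finite-dimensional spaces, pointwise second-order differentiability of the distance along normal segments is studied in [12]. Theorem 4.1 likewise needs no manifold structure. It applies to the weakly $\mathcal C^{p+1}$-submanifolds of Salas, whose projections are $\mathcal C^p$ near the set [17, Theorem 5.3]. With $p=1$, it also applies to the nonsmooth convex sets with $\mathcal C^1$ exterior projection found by Fitzpatrick and Phelps [9].

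Rmoutil and Zajíček [16] recall the question whether single-valuedness of $P_S$ on a uniform neighborhood of $S$ implies uniform prox-regularity. Corollary 4.3 gives a positive answer for sets with $\mathcal C^2$ boundary and bounded essential curvature, even without assuming that nearest points exist.

The existence of nonconvex Chebyshev sets in Hilbert spaces is due to Bardamov and Skvortsov [3]. Theorem 2.3 adds a $\mathcal C^\infty$ boundary and uniform prox-regularity, with a complement arbitrarily close to a ball. The use of convex potentials and of sets with bounded convex complement in this problem goes back to Asplund [2]. The construction in [3] also uses a convex function with flat segments and indicator functions of intervals, but it works with the support function and a sequence of ball tests. Ours works with a defining function and an increasing sequence of convex sets. Inductive constructions appear earlier in Johnson's example [11] in an incomplete inner product space.

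Our construction uses cutoff functions in an essential way. We do not know whether a nonconvex Chebyshev set in a Hilbert space can have a real-analytic boundary.
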